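\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ch}{\widehat{\mathbb{C}}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\title{Large deviations for the empirical spectral distribution of\\ Gaussian monic complex matrix polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove large deviation principles, with explicit rate functions, for the empirical spectral distribution (ESD) of $n\times n$ monic matrix polynomials of degree $k$ with independent complex Gaussian coefficients. They strengthen the two almost sure limit theorems of Barbarino and Noferini. (1) For $n\to\infty$ with $k$ constant, and eigenvalues divided by $\sqrt n$, the speed is $n^2$ and the rate function is inherited from the Ginibre ensemble. (2) For $k\to\infty$ with any $n=n(k)$ such that $(\log n)/(2k)\to\theta\in[0,\infty]$, the speed is $(nk)^2$ and the rate function is that of Zeitouni and Zelditch, restricted to measures whose logarithmic potential is at most $\theta$ on the unit circle. Hence there is a transition when $k$ is of order $\log n$. The second result extends to entries whose density has two-sided Gaussian bounds. Our main tool is a small ball estimate, valid for all $n$ and all $k\ge2$, for the coefficients of the determinant.
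\end{abstract}

\section{Introduction}

Let $C_0,\dots,C_{k-1}\in\C^{n\times n}$. The eigenvalues of the monic matrix polynomial
\begin{equation}\label{eq:P}
P(z)=I_nz^k+\sum_{j=0}^{k-1}C_jz^j
\end{equation}
are the $N=nk$ roots $\lambda_1,\dots,\lambda_N$ of $p(z)=\det P(z)$, and its empirical spectral distribution (ESD) is $\mu_P=N^{-1}\sum_i\delta_{\lambda_i}$. Such eigenvalues govern, for example, the vibrations and the stability of linear systems \cite{GLR,TM}. They include the eigenvalues of a matrix ($k=1$) and the roots of a scalar polynomial ($n=1$).

For coefficients with independent standard complex Gaussian entries, Barbarino and Noferini \cite{BN1} proved two laws of large numbers. If $n\to\infty$ with $k$ constant, the ESD of $P(\sqrt n\,x)$ tends almost surely to $\frac{k-1}k\delta_0+\frac1k\one_D$. If $k\to\infty$ with $n$ constant, $\mu_P$ tends almost surely to $\one_U$. Here $\one_D$ and $\one_U$ are the uniform probability measures on the unit disc and on the unit circle. The same authors later treated non-monic polynomials with non-Gaussian entries, and allowed $n$ to grow polynomially with $k$ \cite{BN2}. Shah and Zeng \cite{SZ} recently found the limit ESD of monic polynomials with correlated entries of variance $O(1/n)$.

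These works identify the typical spectrum. The probability of an atypical one is known in the two classical cases. For $k=1$, large deviation principles are due to Ben Arous and Zeitouni \cite{BAZ} (real entries) and to Hiai and Petz \cite{HP} (complex entries). For non-monic scalar polynomials the principle is due to Zeitouni and Zelditch \cite{ZZ}, and it was extended in \cite{Bu,BZ}. The proofs start from a closed formula for the joint density of the eigenvalues. When $n,k\ge2$ we know of no such formula, and of no earlier large deviation principle.

Here we upgrade both theorems of \cite{BN1} to full large deviation principles. For constant $k$ and Gaussian entries, a deviation at speed $n^2$ leaves the atom at the origin untouched and costs exactly as much as for a single Gaussian matrix (Theorem \ref{thm:n}). For $k\to\infty$ we allow any density with two-sided Gaussian bounds and any size $n=n(k)$ with $(\log n)/(2k)\to\theta\in[0,\infty]$; every sequence of sizes has such a subsequence. Theorem \ref{thm:k} then says that $\mu_P$ is close to a compactly supported measure $\mu$ with probability roughly
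\[
\exp\Big[-(nk)^2\Big(2\max_{|z|=1}\int\log|z-w|\,d\mu(w)-\iint\log|z-w|\,d\mu(z)d\mu(w)\Big)\Big]
\]
if the maximum is at most $\theta$, and with superexponentially small probability otherwise. Thus the almost sure limit is the same for all sizes, but the set of attainable deviations changes when $n$ is exponential in $k$.

Two inequalities take the place of the joint density. The first (Theorem \ref{thm:ball}) says that the coefficients of $p$ cannot concentrate on a set of small volume. To prove it we replace the deterministic rows of the companion matrix by rows of a Haar unitary matrix, using the controller form of linear systems theory \cite{Lu}. We then pass to Hessenberg form, as was done for unitary and Gaussian matrices in \cite{KN,KV}. The second (Lemma \ref{lem:compare}) compares up to $n$ eigenvalues of $P$ with those of a Gaussian matrix. It starts from the double fibration formula \cite{BCSS}, which was applied to matrix polynomials in \cite{AB}. One of our lower bounds also uses the stability of triangular Gaussian matrices under small noise, a phenomenon known from \cite{DH,Sn}; we prove the version that we need.

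Section \ref{sec:back} fixes the notation and recalls background material. Section \ref{sec:n} treats the limit $n\to\infty$, and Section \ref{sec:k} the limit $k\to\infty$. Section \ref{sec:concl} lists what remains open. The technical statements, including the two inequalities above, are proved in Appendix \ref{sec:app}.

\section{Mathematical background}\label{sec:back}

\subsection{Linear algebra}

We write $\|X\|$ and $\|X\|_F$ for the spectral and Frobenius norms, $X\circ Y$ for the entrywise product, and $\Delta(z_1,\dots,z_m)=\prod_{i<j}(z_j-z_i)$. For a scalar polynomial $g$, $\|g\|$ is the Euclidean norm of its coefficients; it is at most $\max_{|z|=1}|g(z)|$. Lebesgue measure on $\C^m$ is denoted by $\vol$. Every $n\times n$ matrix satisfies $|\det X|\le(\|X\|_F/\sqrt n)^n$. We also need the following.

\begin{theorem}[Oppenheim's inequality {\cite[Sec.~7.8]{HJ}}]\label{thm:opp}
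If $\Gamma$ and $\Theta$ are positive semidefinite and $\Theta$ has unit diagonal, then $\Gamma\circ\Theta$ is positive semidefinite and $\det(\Gamma\circ\Theta)\ge\det\Gamma$.
\end{theorem}

\subsection{Matrix polynomial theory}

Let $C=-[C_{k-1}\ \cdots\ C_0]\in\C^{n\times N}$. The companion matrix $M$ of $P$ has $C$ as its first $n$ rows and $[I_{N-n}\ \ 0]$ as its other rows. Its characteristic polynomial is $p$. If $P(\lambda)x=0$ with $x\neq0$, the vector with blocks $\lambda^{k-1}x,\dots,\lambda x,x$ is an eigenvector of $M$ \cite{GLR}. Schur's inequality and Jensen's formula give
\begin{equation}\label{eq:schur}
\sum_i|\lambda_i|^2\le\|C\|_F^2+N,\qquad\prod_i\max(1,|\lambda_i|)\le\max_{|z|=1}|p(z)|.
\end{equation}
Moreover, for $f\in C_c^\infty(\C)$,
\begin{equation}\label{eq:lap}
\int f\,d\mu_P=\frac1{2\pi N}\int\nabla^2f\cdot\log|p|\;d\vol .
\end{equation}

\subsection{Random matrix theory}

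\subsubsection{The model}

A \emph{Gaussian matrix} has independent entries with density $\pi^{-1}e^{-|x|^2}$ on $\C$. Throughout the paper, the entries of $C_0,\dots,C_{k-1}$ are independent copies of $\sigma\xi$, where $\xi$ has a fixed density $\varphi$ on $\C$ and, for some $K\ge1$,
\begin{equation}\label{eq:model}
K^{-1}e^{-K|x|^2}\le\varphi(x)\le Ke^{-|x|^2/K},\qquad R:=\sigma\sqrt n\ge1 .
\end{equation}
The model of \cite{BN1} has Gaussian $\xi$ and $\sigma=1$, while the normalization of \cite{SZ} corresponds to $R=1$. The eigenvalues are almost surely distinct. The letter $c$ denotes positive constants that may change from line to line.

For $\tau\ge1$ let $\Omega_\tau=\{\|C\|_F\le\tau R\sqrt N\}$. Markov's inequality for $\exp(\|C\|_F^2/(2K\sigma^2))$ gives
\begin{equation}\label{eq:tail}
\Prob(\Omega_\tau^c)\le\big(2\pi K^2e^{-\tau^2/(2K)}\big)^{nN}.
\end{equation}
On $\Omega_\tau$ we have $\|P(z)\|_F\le\sqrt n\,(|z|^k+k\tau R|z|^{k-1})$ for $|z|\ge1$. Therefore, on $\Omega_\tau$,
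\begin{equation}\label{eq:max}
\max_{|z|=1}|p(z)|\le(2k\tau R)^n,\qquad\max_{|z|=R}|p(z)|\le(2k\tau)^nR^N .
\end{equation}
We normalize the coefficients of $p$ by writing
\begin{equation}\label{eq:b}
p(z)=z^N+\sum_{j=1}^NR^{\min(j,n)}\,b_j\,z^{N-j}.
\end{equation}
By \eqref{eq:max} and Cauchy's estimates, $|b_j|\le(2k\tau)^n$ for all $j$ on $\Omega_\tau$.

\subsubsection{Large deviation principles and the circular law}

Let $\cP(\C)$ and $\cP(\Ch)$ be the spaces of probability measures on the plane and on the Riemann sphere, with the weak topology. The second is compact and induces the topology of the first. On $\cP(\C)$ this topology is also generated by test functions in $C_c^\infty(\C)$.

Random measures $\mu_j$ satisfy a \emph{large deviation principle} (LDP) with speed $v_j\to\infty$ and good rate function $\cI$ if $\cI$ has compact sublevel sets and
\[
\liminf_j v_j^{-1}\log\Prob(\mu_j\in\cU)\ge-\inf_{\cU}\cI,\qquad
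\limsup_j v_j^{-1}\log\Prob(\mu_j\in\mathcal F)\le-\inf_{\mathcal F}\cI
\]
for all open $\cU$ and closed $\mathcal F$ \cite{DZ}. If $v_j\ge j$ and $\cI$ has a single zero, the Borel--Cantelli lemma shows that $\mu_j$ converges to it almost surely.

\begin{theorem}[{\cite[Ch.~5]{HP}}]\label{thm:gin}
Let $G$ be an $n\times n$ Gaussian matrix. The ESD of $G/\sqrt n$ satisfies an LDP in $\cP(\C)$ with speed $n^2$ and good rate function
\[
\cJ(\nu)=\int|x|^2d\nu(x)-\iint\log|x-y|\,d\nu(x)d\nu(y)-\frac34,
\]
understood as $+\infty$ if the first integral diverges. The only zero of $\cJ$ is $\one_D$.
\end{theorem}

\section{Large deviations for $n\times n$ monic complex Gaussian matrix polynomials of degree $k$, in the limit $n\to\infty$}\label{sec:n}

In this section $k$ is constant and the $C_j$ are Gaussian matrices, so $R=\sqrt n$. Let $x_i=\lambda_i/\sqrt n$ and $\widetilde\mu_n=N^{-1}\sum_i\delta_{x_i}$. One way to produce an atypical $\widetilde\mu_n$ is to give $C_{k-1}$ an atypical spectrum and leave the other coefficients alone. Those coefficients are a small perturbation after rescaling, but a small perturbation can move the spectrum of a non-normal matrix by a large amount. The main point of the next theorem is that exploiting this is never cheaper. The proof uses the results of Appendices \ref{sec:ball} and \ref{sec:appn}.

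\begin{theorem}\label{thm:n}
Let $k\ge1$ be constant, and let the coefficients in \eqref{eq:P} be independent Gaussian matrices. As $n\to\infty$, the ESD $\widetilde\mu_n$ of $P(\sqrt n\,x)$ satisfies an LDP in $\cP(\C)$ with speed $n^2$ and good rate function
\[
\cJ_k(\mu)=\begin{cases}\cJ(\nu)&\text{if }\mu=\frac{k-1}k\delta_0+\frac1k\nu\text{ with }\nu\in\cP(\C),\\+\infty&\text{otherwise.}\end{cases}
\]
\end{theorem}

The only zero of $\cJ_k$ is $\frac{k-1}k\delta_0+\frac1k\one_D$, so this contains \cite[Theorem 3.1]{BN1}.

\begin{proof}
By Theorem \ref{thm:gin} we may assume $k\ge2$. The sublevel sets of $\cJ_k$ are continuous images of those of $\cJ$, hence compact. We prove the two bounds in turn.

\medskip\noindent\textbf{1. Lower bound.}
Let $\cU$ be a neighbourhood of $\frac{k-1}k\delta_0+\frac1k\nu$, defined by finitely many smooth test functions, and let $\mu_A$ be the ESD of $A=-C_{k-1}/\sqrt n$. By Lemma \ref{lem:couple}, $\nu$ has a neighbourhood $\cU'$ such that $\Prob(\widetilde\mu_n\in\cU)\ge\frac12\Prob(\mu_A\in\cU')$ for large $n$. Theorem \ref{thm:gin} gives the bound.

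\medskip\noindent\textbf{2. Upper bound.}
By \eqref{eq:schur}, on $\Omega_\tau$ the measure $\widetilde\mu_n$ lies in the compact set of measures with second moment at most $2\tau^2$. Fix $\tau$, a measure $\mu$ in this set, and $\gamma<\cJ_k(\mu)$. We claim that $\mu$ has a neighbourhood $\cU$ with
\begin{equation}\label{eq:localn}
\limsup_n n^{-2}\log\Prob(\widetilde\mu_n\in\cU,\ \Omega_\tau)\le-\gamma .
\end{equation}
The upper bound follows from the claim by a finite covering, on letting $\tau\to\infty$ in \eqref{eq:tail}. There are three cases. In the last two we write $k\mu=(k-1)\delta_0+\nu$.

\medskip\noindent$\bullet$ \emph{Proof of \eqref{eq:localn} when $\mu(\{0\})<\frac{k-1}k$.}
There are $a,\delta>0$ and $\cU$ such that $\widetilde\mu_n\in\cU$ forces at least $(1+a)n$ eigenvalues to have modulus above $\delta\sqrt n$. For large $n$, \eqref{eq:schur} and \eqref{eq:max} would then give $(\delta\sqrt n)^{(1+a)n}\le(2k\tau\sqrt n)^n$, which is false. So the event is eventually empty.

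\medskip\noindent$\bullet$ \emph{Proof of \eqref{eq:localn} when $\mu(\{0\})>\frac{k-1}k$.}
Fix $0<a<\nu(\{0\})$. Given $\delta\in(0,1)$, choose $\cU$ so that $\widetilde\mu_n\in\cU$ leaves at most $(1-a)n$ indices with $|x_i|\ge\delta$. Let $J=\{j:(1-a/2)n\le j\le n\}$. For $j\in J$, $\pm b_j$ is the $j$th elementary symmetric function of $x_1,\dots,x_N$, and each of its monomials has at least $an/2$ factors of modulus below $\delta$. Hence, on the event in \eqref{eq:localn},
\[
|b_j|\le2^N\delta^{an/2}\prod_i\max(1,|x_i|)\le2^Ne^{2\tau^2N}\delta^{an/2}.
\]
So $(b_j)_{j\in J}$ lies in a polydisc of volume at most $e^{cn^2}\delta^{a^2n^2/2}$. Theorem \ref{thm:ball} with $s=1/2$ bounds the probability by $e^{cn^2}\delta^{a^2n^2/4}$, where $c$ depends only on $k$ and $\tau$. It suffices to take $\delta$ small.

\medskip\noindent$\bullet$ \emph{Proof of \eqref{eq:localn} when $\mu(\{0\})=\frac{k-1}k$.}
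Let $t\in(0,1)$ and $m=\lfloor tn\rfloor$. Choose $\delta>0$ with $\nu(|x|>\delta)>t$, and put
\[
\mathcal D=\Big\{\lambda\in\C^m:\ \min_i|\lambda_i|\ge\delta\sqrt n,\ \ \sum_i|\lambda_i|^2\le2\tau^2nN\Big\}.
\]
Given an ordered $m$-tuple of distinct eigenvalues, label it $\lambda_1,\dots,\lambda_m$, label the others $\lambda_{m+1},\dots,\lambda_N$, and set
\[
w=\prod_{i=1}^m\Bigg(\frac{e^{-|\lambda_i|^2}}{(n-i)!\,|\lambda_i|^{2n(k-1)}}\prod_{j=i+1}^N|\lambda_i-\lambda_j|^2\Bigg).
\]
Apply Lemma \ref{lem:compare} to $F=1_{\mathcal D}\,|\Delta|^2\prod_{i\le m}(n-i)!\,|\lambda_i|^{2n(k-1)}e^{|\lambda_i|^2}$, for which $F/\prod_{i\le m}|p'(\lambda_i)|^2=1_{\mathcal D}/w$. In the notation of that lemma, on $\mathcal D$ we have $\kappa(\lambda_i,\lambda_i)\ge|\lambda_i|^{2(k-1)}$ and $|\Theta_{ij}|=1+O(1/n)$. Thus the expected sum of $1/w$ over the tuples in $\mathcal D$ is at most $e^{O(n)}\vol\mathcal D\le e^{O(n\log n)}$. By Markov's inequality,
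\begin{equation}\label{eq:markov}
\Prob\big(\text{some tuple in $\mathcal D$ has }w\le e^{-\gamma n^2}\big)\le e^{-\gamma n^2+O(n\log n)}.
\end{equation}

It remains to show that, for suitable $t$ and $\cU$ and large $n$, the $m$ eigenvalues of largest modulus form such a tuple on the event in \eqref{eq:localn}. They lie in $\mathcal D$ if $\cU$ is small. Put $\alpha_n=n^{-1}\sum_{i\le m}\delta_{x_i}$ and $\beta_n=n^{-1}\sum_{i>m}\delta_{x_i}$. When we substitute $\lambda_i=\sqrt n\,x_i$ and use Stirling's formula, the powers of $n$ cancel and
\[
\frac{\log w}{n^2}=\frac2{n^2}\sum_{i\le m}\sum_{j>i}\log|x_i-x_j|-\int\big(2(k-1)\log|x|+|x|^2\big)d\alpha_n+\psi(t)+o(1),
\]
where $\psi(t)=\int_{1-t}^1(u-u\log u)\,du$ tends to $3/4$ as $t\to1$.

Consider any sequence of spectra with $n\to\infty$, second moments at most $2\tau^2$, and $\widetilde\mu_n\to\mu$. Along a subsequence, $\alpha_n\to\alpha$, a measure of mass $t$ carried by $\{|x|\ge\delta\}$. Then $\alpha\le\nu$ and $\beta_n\to(k-1)\delta_0+\nu-\alpha$. The logarithm is upper semicontinuous, and the moment bound makes it uniformly integrable at infinity. In the limit, the atom $(k-1)\delta_0$ cancels the term $2(k-1)\log|x|$. So along the subsequence
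\[
\limsup\frac{\log w}{n^2}\le\iint\log|x-y|\,d\big(\nu^{\otimes2}-(\nu-\alpha)^{\otimes2}\big)-\int|x|^2d\alpha+\psi(t).
\]
The measure in the double integral is nonnegative, so we may replace the logarithm by $\max(\log|x-y|,-L)$, which is $\nu^{\otimes2}$-integrable. Since $0\le\nu-\alpha\le\nu$ has mass $1-t$, the resulting bound converges as $t\to1$, uniformly in $\alpha$, to
\[
\iint\max(\log|x-y|,-L)\,d\nu^{\otimes2}-\int|x|^2d\nu+\frac34 .
\]
This is less than $-\gamma$ for large $L$. We can therefore fix $t$ so that $\limsup n^{-2}\log w<-\gamma$ along every such sequence. If no neighbourhood $\cU$ had the required property, we could choose such a sequence with $w>e^{-\gamma n^2}$ throughout, a contradiction. Now \eqref{eq:markov} gives \eqref{eq:localn}.
\end{proof}

\section{Large deviations for $n\times n$ monic complex matrix polynomials of degree $k$, in the limit $k\to\infty$}\label{sec:k}

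We return to the general model \eqref{eq:model}, and let $n$ and $\sigma$ depend on $k$. The kernel
\[
\ell(z,w)=\log|z-w|-\log^+|z|-\log^+|w|
\]
extends to a continuous map $\Ch^2\to[-\infty,\log2]$. For $\mu\in\cP(\Ch)$ put
\[
\cE(\mu)=-\iint\ell\,d\mu\,d\mu,\qquad S(\mu)=\max_{|z|=1}\int\ell(z,w)\,d\mu(w),\qquad H(\mu)=S(\mu)+\int\log^+|w|\,d\mu(w).
\]
Thus $H(\mu)$ is the maximum of the logarithmic potential $\int\log|z-w|\,d\mu(w)$ on the unit circle. For $\theta\in[0,\infty]$ define
\[
\cI_\theta(\mu)=\begin{cases}\cE(\mu)+2S(\mu)&\text{if }H(\mu)\le\theta,\\+\infty&\text{otherwise.}\end{cases}
\]
The function $\cI_\infty$ is the rate function of \cite{ZZ} for Kac polynomials. For compactly supported $\mu$,
\begin{equation}\label{eq:compact}
\cE(\mu)+2S(\mu)=2H(\mu)-\iint\log|z-w|\,d\mu(z)d\mu(w).
\end{equation}

The constraint has a simple origin. Since $p$ is monic, $H(\mu_P)=N^{-1}\log\max_{|z|=1}|p(z)|$. By \eqref{eq:max}, this can exceed $k^{-1}\log R$ by a fixed amount only if $\|C\|_F$ is exponentially larger than usual. The theorem shows that the size affects the rate function in no other way. Its proof uses Appendices \ref{sec:ball} and \ref{sec:appk}.

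\begin{theorem}\label{thm:k}
Let $P$ be as in \eqref{eq:P} and \eqref{eq:model}, with $n=n(k)\ge1$ and $\sigma=\sigma(k)\ge n^{-1/2}$ such that
\[
k^{-1}\log(\sigma\sqrt n)\longrightarrow\theta\in[0,\infty]\qquad(k\to\infty).
\]
Then $\mu_P$ satisfies an LDP, both in $\cP(\Ch)$ and in $\cP(\C)$, with speed $(nk)^2$ and good rate function $\cI_\theta$. The only zero of $\cI_\theta$ is $\one_U$.
\end{theorem}

For Gaussian entries, $\sigma=1$ and constant $n$, we have $\theta=0$, and the theorem contains \cite[Theorem 4.1]{BN1}.

\begin{proof}
By Lemma \ref{lem:func}, $\cI_\theta$ is lower semicontinuous on the compact space $\cP(\Ch)$, vanishes only at $\one_U$, and is infinite outside $\cP(\C)$. So it is enough to work in $\cP(\Ch)$ \cite[Lemma 4.1.5]{DZ}. Note that $nN\log k=o(N^2)$.

\medskip\noindent\textbf{1. Upper bound.}
Take $\tau=k$. By \eqref{eq:tail}, $N^{-2}\log\Prob(\Omega_k^c)\to-\infty$. By compactness it suffices to find, for each $\mu$ and each $0<\gamma<\cI_\theta(\mu)$, a neighbourhood $\cU$ of $\mu$ with
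\begin{equation}\label{eq:localk}
\limsup_kN^{-2}\log\Prob(\mu_P\in\cU,\ \Omega_k)\le-\gamma .
\end{equation}
On $\Omega_k$ we have $H(\mu_P)\le k^{-1}\log(2k^2R)\to\theta$. If $H(\mu)>\theta$, the lower semicontinuity of $H$ makes the event empty for small $\cU$ and large $k$.

Otherwise $\gamma<\cE(\mu)+2S(\mu)$. On $\Omega_k$ the polynomial $q=R^{-n}p$ is bounded by $(2k^2)^n$ on the unit circle, and its coefficient of $z^{N-j}$ is $b_j$ for $n\le j\le N-n$. Lemma \ref{lem:vol} gives a neighbourhood $\cU$ such that, on the event in \eqref{eq:localk}, these coefficients lie in a deterministic set of volume at most $e^{-\gamma N^2}$. By Theorem \ref{thm:ball} the probability is at most $e^{-s\gamma N^2+o(N^2)}$ for every $s<1$. This proves \eqref{eq:localk}.

\medskip\noindent\textbf{2. Lower bound.}
Call $\mu$ \emph{admissible} if it has compact support in $\C$, $\cE(\mu)<\infty$, and
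\begin{itemize}
\item when $\theta>0$: $H(\mu)<\theta$;
\item when $\theta=0$: for some $r<1$, $\mu$ is carried by $\{|z|\le r\}$ and $\int\log|z-w|\,d\mu(w)=\log|z|$ for $|z|>r$.
\end{itemize}
By Lemma \ref{lem:approx}, it suffices to show that $\Prob(\mu_P\in\cU)\ge e^{-N^2(\cI_\theta(\mu)+o(1))}$ for every neighbourhood $\cU$ of an admissible $\mu$. We do this by a change of measure.

Lemma \ref{lem:g} provides $d=o(k)$, points $z_1,\dots,z_l$ with $l=k-d$, the polynomial $g_0=\prod_{i\le l}(z-z_i)$, and a monic $g_1$ of degree $d$ such that $g=g_0g_1$ satisfies $\|g\|\le2R$. Let $f_1,\dots,f_k$ be the polynomials
\[
\frac{g_0(z)}{z-z_i}\quad(1\le i\le l),\qquad z^jg_0(z)\quad(0\le j<d).
\]
Their coefficient matrix has determinant of modulus $|\Delta(z_1,\dots,z_l)|$. Indeed, it is block triangular, and evaluating the first $l$ polynomials at the $z_i$ gives a diagonal matrix with determinant $\pm\Delta^2$. Also $\|f_i\|\le k\|g_0\|$, as one sees by dividing from the leading term if $|z_i|\le1$ and from the constant term otherwise. Put $a=1/(k\|g_0\|)$, and let $\mathbb Q$ be the law of the monic matrix polynomial
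\[
g(z)I_n+\sigma a\sum_{i=1}^kf_i(z)G_i,
\]
where the $G_i$ are independent Gaussian matrices. With $\mathrm{KL}$ denoting relative entropy, we claim that
\begin{align}
\limsup_kN^{-2}\,\mathrm{KL}(\mathbb Q\,\|\,\Prob)&\le\cI_\theta(\mu),\label{eq:kl}\\
\mathbb Q(\mu_P\in\cU)&\to1.\label{eq:lln}
\end{align}
The lower bound then follows from the entropy inequality $\log\Prob(\mathcal A)\ge-(\mathrm{KL}(\mathbb Q\|\Prob)+\log2)/\mathbb Q(\mathcal A)$.

\medskip\noindent$\bullet$ \emph{Proof of \eqref{eq:kl}.}
The differential entropy of $\mathbb Q$ is $n^2\big(k\log(\pi e\sigma^2a^2)+\log|\Delta|^2\big)$. Moreover
\[
\sigma^{-2}\,\Ex_{\mathbb Q}\|C\|_F^2\le\sigma^{-2}n\|g\|^2+n^2k\le n^2(4+k).
\]
The lower bound on $\varphi$ in \eqref{eq:model} therefore gives
\[
N^{-2}\,\mathrm{KL}(\mathbb Q\|\Prob)\le\frac2k\log(k\|g_0\|)-\frac1{k^2}\log|\Delta(z_1,\dots,z_l)|^2+O(1/k).
\]
Now use Lemma \ref{lem:g} and \eqref{eq:compact}.

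\medskip\noindent$\bullet$ \emph{Proof of \eqref{eq:lln}.}
Let $t(z)^2=\sum_{i\le l}|z-z_i|^{-2}+\sum_{j<d}|z|^{2j}$. Under $\mathbb Q$, for fixed $z$ different from the $z_i$, the matrix $P(z)$ has the law of $g_0(z)\big(g_1(z)I+\sigma a\,t(z)G\big)$ with $G$ Gaussian. By Lemma \ref{lem:logdet},
\[
\Ex_{\mathbb Q}\Big|\frac{\log|p(z)|}N-\frac{\log|g_0(z)|}k-\frac{\log\max(1,aR)}k\Big|\le\frac{c+\big|\log|g_1(z)|\big|+|\log t(z)|}k .
\]
Integrate over a fixed disc. The roots of $g_1$ are bounded, so $|\log|g_1||$ has integral $O(d)$. The function $t$ is bounded below by a positive constant and has integral at most $ke^{O(d+1)}$. By Jensen's inequality, $|\log t|$ has integral $O(d+\log k)$. Hence the right-hand side tends to zero in $L^1_{\rm loc}$. Constants do not contribute to \eqref{eq:lap}, and $k^{-1}\sum_{i\le l}\delta_{z_i}\to\mu$. So $\int f\,d\mu_P\to\int f\,d\mu$ in $\mathbb Q$-probability for every $f\in C_c^\infty(\C)$, which is \eqref{eq:lln}.
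\end{proof}

The transition is already visible when one counts eigenvalues. For $\sigma=1$, the next corollary says that a fraction $a$ of them can be pushed beyond radius $r>1$, at speed $N^2$, when $n$ is above the threshold $r^{2ak(1+o(1))}$, and cannot when $n$ is below it.

\begin{corollary}\label{cor:count}
Under the hypotheses of Theorem \ref{thm:k}, let $0<a<1$ and $r>1$. Then
\begin{align*}
N^{-2}\log\Prob\big(\mu_P(|z|\le1/r)\ge a\big)&\to-a^2\log r,\\
N^{-2}\log\Prob\big(\mu_P(|z|\ge r)\ge a\big)&\to\begin{cases}-a^2\log r&\text{if }a\log r<\theta,\\-\infty&\text{if }a\log r>\theta.\end{cases}
\end{align*}
\end{corollary}

\begin{proof}
Both sets of measures are closed. By Lemma \ref{lem:func}, $\cI_\theta\ge\cE$, and averaging a measure over rotations does not increase $\cE$. The rotational average of $-\ell$ is $\log^+|z|+\log^+|w|-\log\max(|z|,|w|)$. This is nonnegative, and it is at least $\log r$ when $|z|,|w|\le1/r$ or $|z|,|w|\ge r$. So $\cI_\theta\ge a^2\log r$ on both sets. On the second we also have $H\ge a\log r$. This gives the upper bounds.

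The measure with mass $a'$ uniform on $\{|z|=\rho\}$ and mass $1-a'$ uniform on the unit circle has $\cE=a'^2|\log\rho|$, $S=0$ and $H=a'\log^+\rho$. For $a'>a$ it is interior to the first set if $\rho<1/r$, and to the second if $\rho>r$. Letting $a'\to a$, and $\rho\to1/r$ or $\rho\to r$, gives the lower bounds.
\end{proof}

We also obtain the theorem of Zeitouni and Zelditch for Kac polynomials in every matrix size.

\begin{corollary}
Let $Q(z)=\sum_{j<k}C_jz^j$ have independent entries with a density $\varphi$ as in \eqref{eq:model}, and let $n=n(k)$ be arbitrary. As $k\to\infty$, the ESD $\mu_Q$ satisfies an LDP with speed $(nk)^2$ and good rate function $\cI_\infty$.
\end{corollary}

\begin{proof}
Let $P=I_nz^k+\sigma Q$. For fixed $k$ and $\sigma\to\infty$, we have $\mu_P\to(1-\frac1k)\mu_Q+\frac1k\delta_\infty$ in $\cP(\Ch)$ almost surely. Choose $\sigma(k)\ge e^{k^2}$ so large that the bounded Lipschitz distance between $\mu_P$ and $\mu_Q$ exceeds $3/k$ with probability at most $e^{-kN^2}$. Then $\theta=\infty$ and the two sequences are exponentially equivalent, so they satisfy the same LDP \cite[Theorem 4.2.13]{DZ}.
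\end{proof}

\section{Conclusions}\label{sec:concl}

We have found the exponential cost of every macroscopic deviation of the spectrum in both regimes of \cite{BN1}, and in all joint regimes in which the degree diverges and $k^{-1}\log n$ has a limit. Two questions are left open. For constant $k$, Theorem \ref{thm:n} collapses the eigenvalues of order one into an atom, and we have not obtained an LDP for them on their own scale. Also, our lower bound for $\theta>0$ uses exponentially large diagonal entries, so it does not determine the rate function for bounded entries.

\appendix
\section{Appendix: Technical results}\label{sec:app}

\subsection{Preliminaries and known results}

We use the following classical facts; see \cite{Fo}.
\begin{itemize}
\item[(F1)] The eigenvalues of an $n\times n$ Gaussian matrix $G$ have density $|\Delta(\lambda)|^2e^{-\sum|\lambda_i|^2}/(\pi^n\prod_{j\le n}j!)$. One can choose a Schur form of $G$ whose strictly upper triangular entries are independent standard Gaussians, independent of the eigenvalues. The variable $|\det G|^2$ is a product of independent Gamma variables with parameters $1,\dots,n$.
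\item[(F2)] For $m\le n$, the Gram matrix $\Gamma$ of $m$ independent uniform unit vectors in $\C^n$ has density proportional to $(\det\Gamma)^{n-m}$ on the positive definite matrices with unit diagonal.
\item[(F3)] An $n\times n$ corner $\alpha$ of a Haar unitary matrix of size $q\ge2n$ has density proportional to $\det(I-\alpha^*\alpha)^{q-2n}$ on $\{\|\alpha\|<1\}$.
\item[(F4)] The squared norm of the projection of a uniform unit vector of $\C^{a+b}$ on a fixed subspace of dimension $a$ has law $\mathrm{Beta}(a,b)$.
\end{itemize}

\begin{lemma}\label{lem:per}
Let $X$ be a square matrix with independent square integrable entries, centred off the diagonal. For all positive $t_1,\dots,t_n$,
\[
\Ex|\det X|^2\le\prod_i\sum_j\frac{t_j}{t_i}\,\Ex|X_{ij}|^2 .
\]
\end{lemma}

\begin{proof}
Distinct permutations use distinct sets of off-diagonal entries, so their terms in $\det X$ are orthogonal. Thus $\Ex|\det X|^2$ is the permanent of $(\Ex|X_{ij}|^2)$. The factors $t_j/t_i$ do not change the permanent, and a permanent with nonnegative entries is at most the product of its row sums.
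\end{proof}

\begin{lemma}\label{lem:logdet}
There is an absolute constant $c$ such that, for an $n\times n$ Gaussian matrix $G$, $u\in\C$ and $v>0$,
\[
\Ex\big|\log|\det(uI+vG)|-n\log\max(|u|,v\sqrt n)\big|\le cn .
\]
\end{lemma}

\begin{proof}
Call the difference $Y$. Lemma \ref{lem:per} gives $\Ex e^{2Y}\le2^n$, so $\Ex Y^+\le\frac12\log(1+2^n)\le n$. The function $\log|\det(uI+vG)|$ is subharmonic in each of $u,v\in\C$, and its law depends only on $|u|$ and $|v|$. Its mean is therefore at least $\max(n\log|u|,\ n\log v+\Ex\log|\det G|)$. By (F1), $\Ex\log|\det G|\ge\frac n2\log n-cn$. Hence $\Ex Y\ge-cn$, and $\Ex|Y|=2\Ex Y^+-\Ex Y$ gives the claim.
\end{proof}

\subsection{A small ball estimate for the coefficients of the determinant}\label{sec:ball}

In the next theorem the prefactor contains no power of $n$ or of $\sigma$ in its base. This is what allows the size to be arbitrary in Theorem \ref{thm:k}.

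\begin{theorem}\label{thm:ball}
Let $0<s<1$. There is $c=c(s,K)$ with the following property. For all $n\ge1$, $k\ge2$, $\tau\ge1$, every nonempty $J\subseteq\{1,\dots,N-n\}$ and every Borel set $\mathcal S\subseteq\C^J$, the coefficients \eqref{eq:b} of the model \eqref{eq:model} satisfy
\[
\Prob\big((b_j)_{j\in J}\in\mathcal S,\ \Omega_\tau\big)\le(k\tau)^{cnN}(\vol\mathcal S)^s .
\]
\end{theorem}

We need two lemmata. In this subsection $m=N-n$, $U$ is an $N\times N$ Haar unitary matrix, $L$ consists of its last $m$ rows, and $E$ consists of the first $n$ columns of $I_N$.

\begin{lemma}\label{lem:haar}
With probability at least $(12k^2)^{-2nN}$ there are $T\in\C^{N\times N}$ and $B_0\in\C^{n\times N}$, depending only on $U$, with the following properties. The singular values of $T$ lie in $[\frac12,\frac32]$, $\|B_0\|\le1$, and for every $B\in\C^{n\times N}$ the matrix $T\left[\begin{smallmatrix}B\\L\end{smallmatrix}\right]T^{-1}$ is the companion matrix with first block row $(B+B_0)T^{-1}$.
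\end{lemma}

\begin{proof}
We run the block Arnoldi process. Let $Q_1=E$ and $\mathcal H_0=\{0\}$. Given $Q_1,\dots,Q_j$ with $j<k$, let $\mathcal H_j$ be the span of their columns and $\alpha_j$ the projection of $UQ_j$ on $\mathcal H_j$. Define the isometry $Q_{j+1}$ by
\[
UQ_j-\alpha_j=Q_{j+1}(I-\alpha_j^*\alpha_j)^{1/2}.
\]
Given $UQ_1,\dots,UQ_{j-1}$, the block $UQ_j$ is a uniform isometry into $(U\mathcal H_{j-1})^\perp$, a space of dimension $n(k-j+1)\ge2n$. Its component in the $n$-dimensional subspace $\mathcal H_j\ominus U\mathcal H_{j-1}$ is $\alpha_j$. So $\alpha_j$ has the law in (F3). That density does not decrease under $\alpha\mapsto\eta\alpha$ for $\eta<1$, whence $\|\alpha_j\|\le\eta$ has conditional probability at least $\eta^{2n^2}$. Take $\eta=1/(12k^2)$. With the stated probability, $\|\alpha_j\|\le\eta$ for all $j<k$.

On this event $\|UQ_j-Q_{j+1}\|\le2\eta$, so $\|U^{k-i}Q_i-Q_k\|\le2k\eta$ for all $i$. Put $X=(Q_k^*U^{k-1}E)^{-1}Q_k^*$. Then $\|X-Q_k^*\|\le4k\eta$, and hence $\|XU^{k-i}-Q_i^*\|\le6k\eta$. Let $T$ have block rows $XU^{k-1},\dots,XU,X$. It is within $6k^{3/2}\eta\le\frac12$ of the unitary matrix $[Q_1\ \cdots\ Q_k]^*$.

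The columns of $U^jE$ lie in $\mathcal H_{j+1}$, so $XU^jE=0$ for $j\le k-2$. Since $XU^{k-1}E=I$, we get $TE=E$. Therefore
\[
T\begin{bmatrix}B\\L\end{bmatrix}=T\big(U+E(B-E^*U)\big)=TU+E(B-E^*U).
\]
Block rows $2,\dots,k$ of this matrix are block rows $1,\dots,k-1$ of $T$. Its first block row is $B+B_0$, where $B_0=(XU^{k-1}-Q_1^*)U$ has norm at most $6k\eta\le1$.
\end{proof}

\begin{lemma}\label{lem:neg}
Let $G$ be an $(n-1)\times N$ Gaussian matrix independent of $U$, and let $v\ge\sigma$. Let $\gamma_j$ be the Gram determinant of the first $j$ columns of $\left[\begin{smallmatrix}vG\\L\end{smallmatrix}\right]$, with $\gamma_0=1$. For $0<s<1$ there is $c=c(s)$ such that
\[
Y:=\prod_{j=1}^m\frac{R^{2\min(j,n)}}{\sigma^2\gamma_{j-1}}\qquad\text{satisfies}\qquad\Ex Y^s\le k^{cnN}.
\]
\end{lemma}

\begin{proof}
Let $L_j$ and $G_j$ denote the first $j$ columns, for $j<m$. Since $0<L_j^*L_j\le I$ almost surely,
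\[
\gamma_j\ge\det(L_j^*L_j)\det(I+\sigma^2G_j^*G_j).
\]
Let $g_1,g_2,\ldots\in\C^{n-1}$ be the columns of $G$, and add independent copies $g_0,g_{-1},\dots$ For $1\le d\le n-1$, let $D_{i,d}$ be the squared distance from $g_i$ to the span of its $n-1-d$ immediate predecessors. The determinant $\det(I+\sigma^2G_j^*G_j)$ is the sum of the principal minors of $\sigma^2G_j^*G_j$. Keep only the minor of the last $\min(j,n-1)$ columns and expand it by Gram--Schmidt. As extra vectors can only reduce a distance,
\[
\det(I+\sigma^2G_j^*G_j)\ge\prod_{i=\max(1,j-n+2)}^j\sigma^2D_{i,j-i+1}.
\]
Since $R^2=n\sigma^2$ and $\min(j,n)=1+\min(j-1,n-1)$, the powers of $\sigma$ cancel in $Y$. With $d_i=\min(n-1,m-i)$ we obtain
\begin{equation}\label{eq:Y}
Y\le n^m\cdot\prod_{j<m}\det(L_j^*L_j)^{-1}\cdot\prod_{i<m}\prod_{d=1}^{d_i}\frac n{D_{i,d}} .
\end{equation}
The two random factors are independent.

Given the first $i-1$ columns of $U$, the $i$th is uniform on the unit sphere of their orthogonal complement. That complement has dimension $N-i+1$ and contains the space $\{(0,y):y\in\C^m,\ L_{i-1}^*y=0\}$, of dimension $m-i+1$. By (F4), the ratios $\zeta_i=\det(L_i^*L_i)/\det(L_{i-1}^*L_{i-1})$ are independent $\mathrm{Beta}(m-i+1,n)$ variables. So the first random factor has mean
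\[
\prod_{i<m}\Ex\z eta_i^{-(m-i)}=\prod_{i<m}\binom{m-i+n}n\le\binom Nn^N\le(ek)^{nN}.
\]

Given the predecessors of $g_i$, the variables $D_{i,1},D_{i,2},\dots$ are distributed as the partial sums $S_1,S_2,\dots$ of independent unit exponentials. In particular these families are independent for different $i$. For $1\le D<n$,
\[
\prod_{d\le D}S_d=S_D^D\prod_{d<D}(S_d/S_{d+1})^d,
\]
where the ratios are $\mathrm{Beta}(d,1)$ variables, independent of each other and of $S_D$. By Stirling's formula,
\[
\Ex\prod_{d\le D}\Big(\frac n{S_d}\Big)^s=\frac{n^{sD}}{(1-s)^{D-1}}\,\frac{\Gamma((1-s)D)}{\Gamma(D)}\le e^{cD}\Big(\frac nD\Big)^{sD}\le e^{(c+1)n}.
\]
Insert these bounds in \eqref{eq:Y}, and use $n^m\le e^{nN}$ and $k\ge2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ball}]
On $\Omega_\tau$ all the $b_j$ lie in the disc of radius $(2k\tau)^n$. Multiplying $\mathcal S$ by copies of this disc changes its volume by a factor at most $(k\tau)^{cnN}$. So we may take $J=\{1,\dots,m\}$.

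Let $B$ be $\sigma\tau$ times an $n\times N$ Gaussian matrix independent of $U$, and put $A=\left[\begin{smallmatrix}B\\L\end{smallmatrix}\right]$. Let $b(A)\in\C^m$ be the first $m$ coefficients of $\det(zI-A)$, normalized as in \eqref{eq:b}.

\emph{From $M$ to $A$.} Fix $U$ in the event of Lemma \ref{lem:haar} and substitute $C=(B+B_0)T^{-1}$. Then $M$ and $A$ are similar, and the real Jacobian is $|\det T|^{-2n}\le4^{nN}$. The density of $C$ is at most $(K/\sigma^2)^{nN}$. If $\|C\|_F\le\tau R\sqrt N$, then $\|B\|_F\le3\tau R\sqrt N$, and the density of $B$ at such a point is at least $(\pi e^9\sigma^2\tau^2)^{-nN}$. Hence
\[
\Prob(b\in\mathcal S,\ \Omega_\tau)\le(4\pi e^9K\tau^2)^{nN}\,\Prob(b(A)\in\mathcal S\mid U).
\]
Integrating over the event of Lemma \ref{lem:haar} gives
\begin{equation}\label{eq:transfer}
\Prob(b\in\mathcal S,\ \Omega_\tau)\le(k\tau)^{cnN}\,\Prob(b(A)\in\mathcal S).
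\end{equation}

\emph{The Hessenberg form of $A$.} Let $A'$ be $A$ with its first row replaced by zero. Put $q_1=e_1$, and let $\beta_jq_{j+1}$, with $\beta_j\ge0$ and $\|q_{j+1}\|=1$, be the component of $A'q_j$ orthogonal to $q_1,\dots,q_j$. Then $(\beta_1\cdots\beta_j)^2$ is the Gram determinant of $A'q_1,\dots,A'q_j$.

The law of $A'$ is invariant under right multiplication by unitary matrices, and $q_j$ is a function of $A'q_1,\dots,A'q_{j-1}$. Given these vectors, the law of the restriction of $A'$ to $\{q_1,\dots,q_{j-1}\}^\perp$ is still unitarily invariant, so the direction of $q_j$ in that space is immaterial. By induction, $(A'q_1,\dots,A'q_j)$ has the law of the first $j$ columns of $A'$. Thus $\beta_1,\dots,\beta_{N-1}$ are almost surely positive, and the numbers $\gamma_j=(\beta_1\cdots\beta_j)^2$ are jointly distributed as in Lemma \ref{lem:neg}, with $v=\sigma\tau$.

In the basis $q_1,\dots,q_N$, the matrix $A$ is upper Hessenberg with subdiagonal $(\beta_j)$. Its rows other than the first are determined by $A'$. Given $A'$, the entries $h_1,\dots,h_N$ of the first row are independent Gaussians of variance $\sigma^2\tau^2$. Expansion along this row gives
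\[
\det(zI-A)=z\chi_1(z)-\sum_{j=1}^Nh_j\,\beta_1\cdots\beta_{j-1}\,\chi_j(z),
\]
where $\chi_j$ is the characteristic polynomial of the trailing principal block of size $N-j$. So $b(A)$ is a triangular affine function of $(h_1,\dots,h_m)$, with diagonal entries of squared modulus $\gamma_{j-1}R^{-2\min(j,n)}$. Its conditional density is therefore at most $Y$, and
\[
\Prob(b(A)\in\mathcal S)\le\Ex\min(1,Y\vol\mathcal S)\le\Ex Y^s\,(\vol\mathcal S)^s .
\]
Lemma \ref{lem:neg} and \eqref{eq:transfer} complete the proof.
\end{proof}

\subsection{Comparisons with a single Gaussian matrix, used in Section \ref{sec:n}}\label{sec:appn}

Here the $C_j$ are Gaussian matrices. Put $\kappa(z,w)=\sum_{j<k}(\bar zw)^j$ and, for $\lambda\in\C^m$,
\[
\Theta_{ij}=\kappa(\lambda_i,\lambda_j)\big/\sqrt{\kappa(\lambda_i,\lambda_i)\kappa(\lambda_j,\lambda_j)} .
\]
The matrix $\Theta$ is positive semidefinite with unit diagonal.

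\begin{lemma}\label{lem:compare}
Let $1\le m\le n$ and let $F\ge0$ be a Borel function on $\C^m$. Summing over ordered $m$-tuples of distinct eigenvalues of $P$,
\[
\Ex\sum\frac{F(\lambda)}{\prod_{i\le m}|p'(\lambda_i)|^2}\le e^m\int_{\C^m}\frac{F(\lambda)}{|\Delta(\lambda)|^2\prod_{i<j}|\Theta_{ij}|^2}\prod_{i=1}^m\frac{e^{-|\lambda_i|^2}}{\pi\,(n-i)!\,\kappa(\lambda_i,\lambda_i)^n}\,d\lambda .
\]
\end{lemma}

\begin{proof}
Consider the equations $P(\lambda_i)u_i=0$, $i\le m$, where the $u_i$ are unit vectors taken up to phase. Put
\[
X=[u_1\ \cdots\ u_m],\qquad\Lambda=\operatorname{diag}(\lambda_i),\qquad\Gamma=X^*X,\qquad\Sigma=\sum_{j<k}\Lambda^{*j}\Gamma\Lambda^j .
\]
The left-hand sides form the matrix $X\Lambda^k+\sum_{j<k}C_jX\Lambda^j$, whose rows are independent Gaussian vectors with covariance $\Sigma$. Where $\Sigma$ is invertible, its density at zero is
\[
\rho_k(\lambda,\Gamma)=\pi^{-nm}(\det\Sigma)^{-n}\exp\big(-\tr\Sigma^{-1}\Lambda^{*k}\Gamma\Lambda^k\big).
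\]
At a solution with distinct $\lambda_i$, the matrix $\Sigma$ is the Gram matrix of eigenvectors of $M$ with distinct eigenvalues, so it is invertible.

If $[u\ \ U']$ is unitary and $P(\lambda)u=0$, the complex derivative of $(\lambda,u)\mapsto P(\lambda)u$ is $[P'(\lambda)u\ \ P(\lambda)U']$. Its determinant has modulus $|p'(\lambda)|$. So the real Jacobian of the system is $\prod_i|p'(\lambda_i)|^2$. The double fibration (Kac--Rice) formula \cite[Ch.~13]{BCSS} expresses the expected sum of a nonnegative function over the nondegenerate solutions as the integral of the density at zero times the conditional mean of that function times the Jacobian. Here the Jacobian cancels whenever it is nonzero, and we get
\begin{equation}\label{eq:KR}
\Ex\sum\frac{F(\lambda)}{\prod_i|p'(\lambda_i)|^2}\le\omega^m\int F(\lambda)\,\Ex_\Gamma\rho_k(\lambda,\Gamma)\,d\lambda,
\end{equation}
where $\omega$ is the volume of $\mathbb{CP}^{n-1}$ and $\Gamma$ has the law (F2).

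For $k=1$ equality holds in \eqref{eq:KR}. Indeed, given the equations, the remaining eigenvalues are those of a Gaussian matrix of size $n-m$, so the Jacobian is almost surely nonzero when the $\lambda_i$ are distinct. Computing the left-hand side from (F1), by integrating out the last $n-m$ eigenvalues, we find for almost every $\lambda$
\begin{equation}\label{eq:k1}
\omega^m\,\Ex_\Gamma\rho_1(\lambda,\Gamma)=|\Delta(\lambda)|^{-2}\prod_{i=1}^m\frac{e^{-|\lambda_i|^2}}{\pi\,(n-i)!}.
\end{equation}

For general $k$, the identity $\Lambda^{*k}\Gamma\Lambda^k=\Lambda^*\Sigma\Lambda-\Sigma+\Gamma$ gives
\[
\tr\Sigma^{-1}\Lambda^{*k}\Gamma\Lambda^k\ge\tr\Sigma^{-1}\Lambda^*\Sigma\Lambda-m .
\]
Also $\Sigma=D(\Gamma\circ\Theta)D$, where $D=\operatorname{diag}(\kappa(\lambda_i,\lambda_i)^{1/2})$ commutes with $\Lambda$. Hence
\begin{equation}\label{eq:rho}
\rho_k(\lambda,\Gamma)\le e^m\prod_i\kappa(\lambda_i,\lambda_i)^{-n}\cdot\rho_1(\lambda,\Gamma\circ\Theta).
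\end{equation}
For almost every $\lambda$, the map $\Gamma\mapsto\Gamma\circ\Theta$ is an invertible linear change of the off-diagonal entries, with real Jacobian $\prod_{i<j}|\Theta_{ij}|^2$. By Theorem \ref{thm:opp} and $m\le n$, the density (F2) at $\Gamma$ is at most its value at $\Gamma\circ\Theta$. Therefore
\[
\Ex_\Gamma\rho_1(\lambda,\Gamma\circ\Theta)\le\prod_{i<j}|\Theta_{ij}|^{-2}\cdot\Ex_\Gamma\rho_1(\lambda,\Gamma).
\]
Combine this with \eqref{eq:KR}, \eqref{eq:k1} and \eqref{eq:rho}.
\end{proof}

The next estimate holds however atypical the spectrum of $C_{k-1}$ may be.

\begin{lemma}\label{lem:couple}
Let $k$ be constant, $A=-C_{k-1}/\sqrt n$ and $f\in C_c^\infty(\C)$. There are deterministic $\epsilon_n\to0$ such that, almost surely,
\[
\Ex\bigg[\,\Big|\int f\,d\widetilde\mu_n-\frac{k-1}kf(0)-\frac1k\int f\,d\mu_A\Big|\ \bigg|\ \mu_A\bigg]\le\epsilon_n .
\]
\end{lemma}

\begin{proof}
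For $x\ne0$, write $n^{-k/2}P(\sqrt n\,x)=x^{k-1}(xI-A+Z(x))$. The matrix $Z(x)$ is independent of $A$ and has independent Gaussian entries of variance $v(x)/n$, where $v(x)=\sum_{j=1}^{k-1}(n|x|^2)^{-j}$. Let $y_1,\dots,y_n$ be the eigenvalues of $A$, let $\Ex'$ denote expectation given them, and put
\[
h(x)=\log|\det(xI-A+Z(x))|-\sum_i\log|x-y_i| .
\]
By \eqref{eq:lap}, it suffices to show that $n^{-1}\Ex'|h|\to0$ in $L^1_{\rm loc}$, uniformly in the $y_i$.

The law of $Z(x)$ is invariant under multiplication by a phase, so subharmonicity gives $\Ex'h(x)\ge0$. Next put $A$ in Schur form; this does not change the law of $Z(x)$. By (F1), Lemma \ref{lem:per} applies conditionally. Take $t_j=n^{-j/(2n)}$, so that $t_j/t_i\le\sqrt n$ for all $i,j$ and $n^{-1}\sum_{j>i}t_j/t_i\le2/\log n$. Then
\[
\Ex'e^{2h(x)}\le\prod_i\Big(1+\frac{\eta(x)}{|x-y_i|^2}\Big),\qquad\eta(x)=\frac2{\log n}+\sqrt n\,v(x).
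\]
Consequently
\[
\Ex'|h(x)|\le2\,\Ex'h(x)^+\le\log\big(1+\Ex'e^{2h(x)}\big)\le\log2+\sum_i\log\Big(1+\frac{\eta(x)}{|x-y_i|^2}\Big).
\]
On $|x|\ge n^{-1/8}$ we have $\eta\to0$ uniformly. On the remaining disc, of area $\pi n^{-1/4}$, each summand is $O(\log n+|\log|x||+\log^+|x-y_i|^{-1})$. So each summand tends to zero in $L^1_{\rm loc}$, uniformly in $y_i$.
\end{proof}

\subsection{Estimates on logarithmic potentials, used in Section \ref{sec:k}}\label{sec:appk}

The properties in the first lemma are essentially those established in \cite{ZZ}. We include the short argument. Let $\chi$ be the chordal distance on $\Ch$. Note that $\ell(z,w)=\log\chi(z,w)+\phi(z)+\phi(w)$ with $\phi$ continuous, and that $\int\ell(z,w)\,d\one_U(z)=0$ for all $w$.

\begin{lemma}\label{lem:func}
On $\cP(\Ch)$, the function $S$ is continuous with values in $[0,\log2]$, and $H$ is lower semicontinuous. The function $\cE$ is lower semicontinuous, convex and nonnegative. It vanishes only at $\one_U$ and is infinite at every measure with an atom.
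\end{lemma}

\begin{proof}
The properties of $\ell$ give the range of $S$, the lower semicontinuity of $\cE$, and the claim about atoms. They also give $\cE(\mu)=-\iint\log\chi\,d(\mu-\one_U)^{\otimes2}$. The logarithmic energy is strictly positive definite on signed measures of mass zero and finite energy on the sphere \cite[Ch.~4]{BHS}. This proves the other claims on $\cE$.

The function $V_\mu(z)=\log^+|z|+\int\ell(z,w)\,d\mu(w)$ is subharmonic on $\C$, and $V_\mu-\log^+|z|$ is bounded above. The maximum principle, inside and outside the unit circle, gives $V_\mu\le S(\mu)+\log^+|z|$. Let $V_\mu^\epsilon(z)$ be the average of $V_\mu$ over the disc of radius $\epsilon$ about $z$. Then
\[
S(\mu)\le\max_{|z|=1}V_\mu^\epsilon(z)\le S(\mu)+\log(1+\epsilon).
\]
The middle term is continuous in $\mu$, because the averaged kernel is continuous. So $S$ is continuous, and hence $H$ is lower semicontinuous.
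\end{proof}

\begin{lemma}\label{lem:vol}
Let $\mu\in\cP(\Ch)$ and $\gamma<\cE(\mu)+2S(\mu)$. There are a neighbourhood $\cU$ of $\mu$ and, for all large $k$ and all $n$, a compact set $\mathcal S$ of volume at most $e^{-\gamma N^2}$ with the following property. If $q$ has degree $N$, its root distribution $\mu_q$ lies in $\cU$, and $\max_{|z|=1}|q|\le(2k^2)^n$, then the vector of its coefficients of $z^n,\dots,z^{N-n}$ lies in $\mathcal S$.
\end{lemma}

\begin{proof}
We first find $\mu'$ with $\cE(\mu')<\infty$ and
\begin{equation}\label{eq:dual}
2\iint\ell\,d\mu\,d\mu'+\cE(\mu')-2S(\mu)<-\gamma .
\end{equation}
If $\cE(\mu)<\infty$, take $\mu'=\mu$. Otherwise obtain $\mu'$ by moving each point $z$ to a uniform point $z'$ of the chordal cap of radius $\eta$ about it. We have $\chi(z',w)\le\chi(z,w)+\eta$. For independent moves, $\Ex\log\chi(z',w')\ge\log(\chi(z,w)+\eta)-c$, as one sees by treating $\chi(z,w)\ge4\eta$ and $\chi(z,w)<4\eta$ separately. So the left-hand side of \eqref{eq:dual} is at most $\iint\log(\chi+\eta)\,d\mu\,d\mu+c$, which tends to $-\infty$ as $\eta\to0$.

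Let $W(z)=\int\max(\ell(z,w),-L)\,d\mu(w)$. Fix $L$ large and $\epsilon>0$ small so that
\begin{equation}\label{eq:dual2}
2\int W\,d\mu'+\cE(\mu')-2S(\mu)+2\epsilon<-\gamma .
\end{equation}
Every polynomial of degree $N$ satisfies $|q(z)|=e^{N(V_{\mu_q}(z)-S(\mu_q))}\max_{|w|=1}|q(w)|$. The truncated kernel and $S$ are continuous. So, for small $\cU$ and large $k$, each $q$ in the statement obeys
\begin{equation}\label{eq:body}
|q(z)|\le\exp\big[N\big(\log^+|z|+W(z)-S(\mu)+\epsilon\big)\big]\qquad(z\in\C).
\end{equation}

Let $\mathcal B\subset\C^{N+1}$ be the compact convex set of coefficient vectors of all polynomials of degree at most $N$ that obey \eqref{eq:body}. Evaluation at distinct points $z_0,\dots,z_N$ has real Jacobian $|\Delta|^2$ and maps $\mathcal B$ into a polydisc. Thus
\[
\log\vol\mathcal B\le(N+1)\log\pi+2N\sum_i\big(W(z_i)-S(\mu)+\epsilon\big)-\sum_{i\ne j}\ell(z_i,z_j).
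\]
Averaging over independent $z_i$ with law $\mu'$ bounds $N^{-2}\log\vol\mathcal B$ by the left-hand side of \eqref{eq:dual2} plus $o(1)$.

Let $\mathcal S$ be the projection of $\mathcal B$ that forgets the first $n$ and the last $n$ coefficients. Since $W\ge-L$ and $S(\mu)<1$, the set $\mathcal B$ contains the polydisc of radius $e^{-(L+2)N}$. Fubini's theorem for $\mathcal B+\mathcal B=2\mathcal B$ gives
\[
\big(\pi e^{-2(L+2)N}\big)^{2n}\vol\mathcal S\le4^{N+1}\vol\mathcal B .
\]
As $nN=N^2/k$, the claim follows from \eqref{eq:dual2}.
\end{proof}

\begin{lemma}\label{lem:approx}
If $\cI_\theta(\mu)<\infty$, there are admissible measures $\mu_j\to\mu$ with $\cI_\theta(\mu_j)\to\cI_\theta(\mu)$.
\end{lemma}

\begin{proof}
Suppose $\theta>0$. For $j\ge2$, restrict $(1-1/j)\mu$ to $\{|z|\le j\}$, and add a multiple of $\one_U$ to obtain a probability measure $\mu_j$. The added part does not contribute to $\cE$ or to $H$. So $\cE(\mu_j)\to\cE(\mu)$ by dominated convergence, and $S(\mu_j)\to S(\mu)$ by continuity. Moreover $H(\mu_j)$ is finite and at most $(1-1/j)H(\mu)$, because $\log|z-w|\ge0$ for $|z|=1$ and $|w|\ge2$. Hence $H(\mu_j)<\theta$.

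Suppose $\theta=0$. Then $S(\mu)=0$ and $\mu$ is carried by the closed unit disc. Outside that disc $V_\mu(z)-\log|z|$ is harmonic, nonpositive and zero at infinity, so it vanishes identically. For $r<1$, the image of $\mu$ under $z\mapsto rz$ is therefore admissible, and its rate is $\cI_0(\mu)-\log r$. Let $r\to1$.
\end{proof}

\begin{lemma}\label{lem:g}
Let $\mu$ be admissible and $k^{-1}\log R\to\theta$. There are distinct points $z_1,z_2,\dots$ in the support of $\mu$, and integers $d=o(k)$, such that with $l=k-d$ and $g_0=\prod_{i\le l}(z-z_i)$,
\[
\frac1k\sum_{i\le l}\delta_{z_i}\to\mu,\qquad\frac{\log|\Delta(z_1,\dots,z_l)|^2}{k^2}\to\iint\log|z-w|\,d\mu\,d\mu,\qquad\limsup_k\frac{\log\|g_0\|}k\le H(\mu).
\]
Moreover, for large $k$ there is a monic $g_1$ of degree $d$, with all roots in $\{|z|\le2\}$, such that $\|g_0g_1\|\le2R$.
\end{lemma}

\begin{proof}
Fix a typical sequence of independent samples from $\mu$. For any $d=o(k)$, the first two limits follow from the strong laws for empirical measures and for $U$-statistics. The third follows from the continuity of $S$ and the compactness of the support. If $\theta>0$, then $H(\mu)<\theta$, and we take $d=0$ and $g_1=1$.

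If $\theta=0$, fix $\rho$ with $r<\rho<1$. Choose $\epsilon_k\to0$, with $\epsilon_k\ge1/k$, such that for all $k/2\le l\le k$,
\[
\Big|\sum_{i\le l}\log|z-z_i|-l\log|z|\Big|\le k\epsilon_k\qquad(\rho\le|z|\le1).
\]
Put $d=\lceil k\sqrt{\epsilon_k}\rceil$, and let $g_1$ be the quotient in the division of $z^k$ by $g_0$. The remainder interpolates $z^k$ at the $z_i$. So for $|z|=1$,
\[
|z^k-g_0(z)g_1(z)|=\bigg|\frac{g_0(z)}{2\pi\mathrm i}\oint_{|w|=\rho}\frac{w^k\,dw}{g_0(w)(z-w)}\bigg|\le\frac{e^{2k\epsilon_k}\rho^d}{1-\rho}\longrightarrow0 .
\]
Thus $|g_0g_1|\le2$ on the unit circle for large $k$. This gives $\|g_0g_1\|\le2\le2R$, and by Jensen's formula all roots of $g_1$ have modulus at most $2$.
\end{proof}

\end{document}
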